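# Minimax Transfer Learning with Heterogeneous Feature Spaces and Unknown Informative Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning in linear regression when each source records only some of the target covariates and the source biases, measured relative to a given imputation rule, are unknown. The data are sub-Gaussian and well conditioned. Each dataset has either a known design covariance, or a correct linear model and more observations than covariates, by a polylogarithmic factor. We show that the estimation rate is given by a family of fractional covering linear programs. One estimator attains this rate up to logarithmic factors for arbitrary feature sets, sample sizes and biases, in time exponential in the number of sources. A matching lower bound holds whenever each feature set is shared by at least $\max\{2,D^2\}$ sources, one of them informative. Here $D$ is the largest number of feature sets with a common covariate. A second estimator runs in polynomial time and competes with every source on its own features simultaneously. With suitable weights, it attains the lower bound up to a constant when the sources are large.

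## 1 Introduction

Transfer learning supplements a small target sample with larger source samples. Some sources may be badly biased, and the analyst rarely knows which. When all datasets record the same covariates, this difficulty has been studied in detail (Li et al., 2022; Hanneke and Kpotufe, 2022; Chakraborty and Maity, 2026).

Zheng, Huang and Zhao (2026) consider heterogeneous feature spaces (HFS). The target has $n_0$ observations on $p$ covariates, while source $k$ has $n_k$ observations on a subset $\Theta_k$. They impute the missing covariates, reweight the sources, and bound the error in terms of an effective sample size $N_j$ for each covariate. Their aim is to exploit informative sources without being told which these are. They give no lower bound, so it is open how much of the source information can be used.

In this paper we answer that question. Three features of the HFS setting make it difficult.

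First, no single source need describe the whole parameter. One must assemble a collection of sources, and there are exponentially many collections. Second, a small target sample cannot certify a source to the accuracy that the source could deliver. Other sources can, but they are uncertified too. Third, feature sets overlap, so a decision about one source changes the value of the others.

Earlier minimax results treat missing features and unknown biases separately. Risebrow and Berrett (2026) obtain rates for blockwise missing covariates when all datasets come from one population. Chakraborty and Maity (2026) allow unknown biases in a common feature space. For a fixed number $K\ge2$ of equally large sources, their cost of adaptation corresponds to an additive term $1/n_0$. For growing $K$, their bounds differ polynomially. The use of a small trusted sample to choose among untrusted data was formalized by Charikar et al. (2017). Meister and Valiant (2018) studied it for binary variables that are reported in small subsets.

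### 1.1 Contributions

All results below are proved under Condition 1, which states the assumptions listed in the abstract.

First, we identify the rate. It is the supremum $\Psi_1$, over accuracy levels, of the values of explicit covering programs. Theorem 1 attains it up to a factor $\log^5(pN)$, where $N$ is the total sample size. The estimator lets sources validate one another along a chain of accuracy levels, and it takes exponential time in $K$. Theorem 2 gives the matching lower bound for every pattern of feature sets, provided each set has $\max\{2,D^2\}$ candidate sources.

Second, we give a polynomial-time weighting method (Theorem 3). On the features of every source at once, it is as accurate as that source, up to an additive $\log(K+p)/n_0$. The same additive term bounds its entry-wise loss relative to any estimator built from half of the target data. With weights that use bounds on the biases, it matches Theorem 2 up to a constant for large sources (Theorem 4).

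Third, we show that the risk is not determined by the sample sizes $N_j$. In the setting of Theorem 2, let every source have $n\ge n_0$ observations on $r$ covariates, and let each covariate lie in $d$ feature sets. If the informative sources are unbiased, the rate is
$$\frac{p}{dn}+\frac{p}{rn_0},$$
up to logarithms and truncation at one. The first term is what an oracle would attain. The second is the price of not knowing the informative sources. Adding one complete feature set changes each $N_j$ by a factor of at most $1+1/d$, yet it lowers this price to $p/(rn)+1/n_0$.

### 1.2 Organization and notation

Section 2 describes the model and the estimators, and Section 3 states their properties. Section 4 evaluates the rate in two examples, and Section 5 discusses limitations. Proofs are in Appendix A.

We write $[p]=\{1,\dots,p\}$ and $a_+=\max\{a,0\}$. The Euclidean and operator norms are both denoted by $\|\cdot\|$. The submatrix $B_{\Theta,\bullet}$ consists of the rows of $B$ indexed by $\Theta$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the number $\kappa$ in Condition 1.

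## 2 Transfer learning with unknown informative sources

### 2.1 Heterogeneous feature spaces and source reports

For $k=0,\dots,K$, we observe $n_k$ independent copies of a centered pair $(x^{(k)},y^{(k)})$ with $x^{(k)}\in\mathbb R^{\Theta_k}$. The datasets are independent, $\Theta_0=[p]$, and $p_k=|\Theta_k|\ge1$. Let $\Sigma_k$ be the covariance of $x^{(k)}$, and put
$$\theta^{(k)}=\Sigma_k^{-1}\mathbb E[x^{(k)}y^{(k)}],\qquad \epsilon^{(k)}=y^{(k)}-(x^{(k)})^\top\theta^{(k)}.$$
The target parameter is $\beta=\theta^{(0)}$. Set $N=\sum_{k=0}^Kn_k$ and $\Lambda=1+\log(pN)$.

As in Zheng et al. (2026), a given positive definite working matrix $B$ determines the imputation matrices and the biases:
$$G^{(k)}=B_{\Theta_k,\Theta_k}^{-1}B_{\Theta_k,\bullet},\qquad h_k=\|\theta^{(k)}-G^{(k)}\beta\|.$$
We measure the bias in $\ell_2$. It vanishes if source $k$ has full covariance $B$ and full coefficient $\beta$. Otherwise it includes both imputation error and coefficient drift.

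**Condition 1.** There is a known $\kappa\ge1$ such that the following hold for $k=0,\dots,K$.

(a) The eigenvalues of $B$ and $\Sigma_k$ lie in $[1/\kappa,\kappa]$, and $\mathbb E\exp\langle u,(x^{(k)},y^{(k)})\rangle\le\exp(\kappa\|u\|^2)$ for all $u$.

(b) For a sufficiently large $C_0=C_0(\kappa)$, one of two alternatives holds:

- (i) $\Sigma_k$ is known and $n_k\ge C_0\Lambda$;
- (ii) $\mathbb E[\exp(u\epsilon^{(k)})\mid x^{(k)}]\le\exp(\kappa u^2)$ for all $u\in\mathbb R$, and $n_k\ge C_0\Lambda^2p_k$.

Alternative (i) permits $p_k\gg n_k$ without sparsity. Alternative (ii) covers Gaussian data with unknown covariance. Part (a) implies $\|\beta\|\le R:=2\kappa^2$.

It is convenient to work with $\mu=B\beta$ and $\mu^{(k)}=B_{\Theta_k,\Theta_k}\theta^{(k)}$. Then
$$\|\mu^{(k)}-\mu_{\Theta_k}\|\le\kappa h_k,\tag{1}$$
so each source describes some coordinates of one vector.

Take a subsample of dataset $k$ of size $n'\ge n_k/(24\Lambda)$. Let $\hat\theta$ be the average of $\Sigma_k^{-1}x^{(k)}y^{(k)}$ under (i), and the least squares estimator under (ii). We call $v=B_{\Theta_k,\Theta_k}\hat\theta$ the *report* of this subsample.

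**Lemma 1.** *There is a constant $V=V(\kappa)$ with the following property. Each report agrees, with probability at least $1-N^{-3}$, with a function $v^*$ of the same subsample that satisfies*
$$\mathbb E\exp\langle u,v^*-\mu^{(k)}\rangle\le\exp(V\|u\|^2/n')\qquad\text{for }\|u\|\le n'/V.$$
*In particular, $\mathbb Ev^*=\mu^{(k)}$ and $\operatorname{Cov}(v^*)\preceq(2V/n')I$.*

### 2.2 Chained validation

At accuracy level $t$, meaning variance $t$ per coordinate, source $k$ supplies the fraction
$$a_k(t)=\min\{1,n_kt\}$$
of the precision needed for each of its features. Put $t_0=1/n_0$ and $t_\ell=2^{1-\ell}/n_0$ for $\ell\ge1$. Let $\bar\ell\le6\Lambda$ be the first index with $Nt_{\bar\ell}<1/4$. For a set $H$ of datasets, define
$$W_{j\ell}(H)=\sum_{k\in H:\,j\in\Theta_k}a_k(t_\ell),\qquad J_\ell(H)=\{j:W_{j\ell}(H)\ge1/4\}.$$
Thus $J_0(\{0\})=[p]$, and $J_{\bar\ell}(H)$ is always empty. Finally, set
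$$\sigma_\ell^2=16V\bar\ell\,t_\ell,\qquad \tau(H)=2\Lambda(|H|+1),\qquad g_\ell(H)=2\max\{\sigma_\ell\sqrt{\tau(H)},\,\sigma_\ell^2\tau(H)\}.$$

**Algorithm 1 (Chained validation).**

*Step 1 (Data splitting).* Split each dataset into $2\bar\ell$ folds of size $\lfloor n_k/(2\bar\ell)\rfloor$. Denote their reports by $v^{(k,\ell,i)}$, for $0\le\ell<\bar\ell$ and $i=1,2$.

*Step 2 (Pooling).* For $j\in J_\ell(H)$, compute
$$z^{\ell,i}_j(H)=\sum_{k\in H:\,j\in\Theta_k}\frac{a_k(t_\ell)}{W_{j\ell}(H)}\,v^{(k,\ell,i)}_j .$$

*Step 3 (Backward selection).* Let $F_{\bar\ell}(H)$ be the empty vector. For $\ell=\bar\ell-1,\dots,0$, do the following for every $H\subseteq[K]$ if $\ell\ge1$, and for $H=\{0\}$ if $\ell=0$.

- For each $H'\subseteq[K]$, form the candidate $f_{H'}\in\mathbb R^{J_\ell(H)}$. It equals $F_{\ell+1}(H')$ on $J_\ell(H)\cap J_{\ell+1}(H')$ and $z^{\ell,2}(H)$ elsewhere.
- Let $F_\ell(H)$ be a candidate minimizing $\|z^{\ell,1}(H)-f_{H'}\|^2+4\bar\ell\,g_\ell(H')^2$.

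*Step 4 (Output).* Let $\hat\beta_{\rm ch}$ be the projection of $B^{-1}F_0(\{0\})$ onto the ball of radius $R$.

The vector $F_\ell(H)$ is the estimate one would give if the sources in $H$ could be trusted. These sources act as a target sample for the next level. The real target only has to choose the first set in the chain.

### 2.3 Source weighting in polynomial time

Reserve $\lfloor n_0/2\rfloor$ target observations. Label the others $(x_i,y_i)$ for $i\le n''$, and put $T=\lfloor n''/2\rfloor$. For $i\le T$, define *scores*
$$Z_i=\Sigma_0^{-1}x_iy_i\ \text{ under (i)},\qquad Z_i=\beta^\circ+\hat\Sigma_i^{-1}x_i(y_i-x_i^\top\beta^\circ)\ \text{ under (ii)}.$$
Here $\beta^\circ$ is the least squares estimator from the reserved half, and $\hat\Sigma_i$ is the average of $x_lx_l^\top$ over $i\le l\le n''$. Singular matrices are pseudo-inverted.

**Lemma 2.** *For $V=V(\kappa)$ large enough, there are a filtration $(\mathcal F_i)$ and adapted vectors $Z_i^*$ such that*
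$$\mathbb E[Z_i^*\mid\mathcal F_{i-1}]=\beta,\qquad \operatorname{Cov}(Z_i^*\mid\mathcal F_{i-1})\preceq VI.$$
*The sources and the reserved half are $\mathcal F_0$-measurable. With probability at least $1-C/N$, $Z_i^*=Z_i$ for all $i\le T$.*

A *claim* is a pair $(Q_s,v_s)$ in which $Q_s$ is a fixed matrix with $\|Q_s\|\le1$ and $v_s$ is a proposed value of $Q_s\beta$. The vector $v_s$ may be any function of the sources and the reserved half. Take finitely many claims, with fixed prior probabilities $\pi_s>0$.

**Algorithm 2 (Sequential source weighting).** Project each $v_s$ onto the ball of radius $R$. Put $\eta=1/\{3(4R^2+V)\}$ and $w_{s,1}=\pi_s$. Repeat Steps 1 and 2 for $i=1,\dots,T$.

*Step 1 (Weighted least squares).* Let $\beta_{(i)}$ be the minimum-norm minimizer of $\sum_sw_{s,i}\|Q_s\beta'-v_s\|^2$ over $\|\beta'\|\le R$.

*Step 2 (Reweighting).* With $u_{s,i}=Q_s\beta_{(i)}-v_s$ and $r_{s,i}=\eta\langle u_{s,i},Q_s(\beta_{(i)}-Z_i)\rangle$, set
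$$w_{s,i+1}=w_{s,i}\,(1+r_{s,i}+r_{s,i}^2/2)\exp(-\eta\|u_{s,i}\|^2/3).$$

*Step 3 (Output).* Return $\hat\beta_{\rm w}=T^{-1}\sum_{i\le T}\beta_{(i)}$.

**Remark 1.** Competing with each expert where it is active is the idea of specialist experts (Freund et al., 1997), which Blum and Lykouris (2020) applied to overlapping groups. Step 1 enforces the approachability condition of Blackwell (1956). Step 2 combines the second-order correction of Wintenberger (2017) with the influence function of Catoni (2012). Here the matrices $Q_s$ are arbitrary and need not be coordinate projections.

## 3 Properties of the estimators

### 3.1 Preliminaries

For $b\ge1$ and $t>0$, define the value of a linear program by
$$\psi_b(t)=\min_{\lambda\in[0,1]^K}\Big\{\sum_{k=1}^K\lambda_k\big(bt+a_k(t)h_k^2\big)+t\sum_{j=1}^p\Big(1-\sum_{k\in[K]:\,j\in\Theta_k}\lambda_ka_k(t)\Big)_+\Big\},\tag{2}$$
and put
$$\Psi_b=\sup_{0<t\le1/n_0}\psi_b(t).$$
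Using source $k$ costs $bt$ for its selection, plus its weighted squared bias. Leaving a feature uncovered costs $t$. Considering a single feature shows that $\psi_b(t)\ge t$, so $\Psi_b\ge1/n_0$.

For minimax statements we use a *grouped design*. It has $M$ groups of $L\ge2$ sources. The sources in group $m$ share a feature set $\Theta_m$ and a sample size $n_m$. Given $\bar h_1,\dots,\bar h_M\ge0$, let $\mathcal P$ be the class of laws that satisfy Condition 1 and under which each group $m$ contains a source with bias at most $\bar h_m$. The identity of this source is unknown. Put
$$\mathfrak R=\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta\|^2,\qquad D=\max_j|\{m:j\in\Theta_m\}|,\qquad b=\lfloor\log_2L\rfloor.$$
We write $\bar\psi$ and $\bar\Psi$ for the quantities above computed from the $M$ triples $(\Theta_m,n_m,\bar h_m)$.

### 3.2 Theoretical results

**Theorem 1 (Adaptive upper bound).** *Under Condition 1, for all feature sets, sample sizes and biases,*
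$$\mathbb E\|\hat\beta_{\rm ch}-\beta\|^2\le C\Lambda^5\Psi_1 .$$

The estimator uses no information about the biases and needs no grouping. No gap between informative and uninformative sources is assumed. An uninformative source can be given $\lambda_k=0$ in (2), so it affects the bound only through $\Lambda$.

**Theorem 2 (Minimax rate).** *For every grouped design with $L\ge\max\{2,D^2\}$ whose sample sizes satisfy Condition 1(b),*
$$c\min\{1,\bar\Psi_b\}\le\mathfrak R\le C\min\{1,\Lambda^5\bar\Psi_1\}.$$
*The lower bound holds even for Gaussian data with known covariances $\Sigma_k=B_{\Theta_k,\Theta_k}$.*

Since $\bar\Psi_1\le\bar\Psi_b$, the bounds agree up to $\Lambda^5$. Thus, for any configuration of informative sources, polynomially many additional sources suffice to make Theorem 1 essentially unimprovable.

We next turn to the polynomial-time method.

**Theorem 3 (Simultaneous oracle inequality).** *Suppose the target satisfies Condition 1 and is independent of the sources, which may be arbitrary. For $\delta\in(0,1)$, with probability at least $1-\delta-C/N$, every claim $s$ satisfies*
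$$\|Q_s(\hat\beta_{\rm w}-\beta)\|^2\le\|v_s-Q_s\beta\|^2+\frac C{n_0}\log\frac1{\pi_s\delta}.$$

When all $Q_s=I$, this is the usual model selection aggregation bound (Tsybakov, 2003). The point of Theorem 3 is that one vector meets the bound in many different seminorms, each with leading constant one.

To apply it, let $\hat\theta^{(k)}$ be any estimator from source $k$. Let $\beta_{\rm in}$ be any estimator from the reserved half. Either may be a Lasso. Give equal prior probability to the claims
$$(\kappa^{-1}B_{\Theta_k,\bullet},\ \kappa^{-1}B_{\Theta_k,\Theta_k}\hat\theta^{(k)})_{k\in[K]},\qquad(e_j^\top,\beta_{{\rm in},j})_{j\in[p]},\qquad(I,\beta_{\rm in}).$$

**Corollary 1.** *Under the assumptions of Theorem 3, put $\Delta=Cn_0^{-1}\log\{(K+p+1)/\delta\}$. With probability at least $1-\delta-C/N$, both of the following hold.*

*(a) $\|\hat\beta_{\rm w}-\beta\|^2\le\|\beta_{\rm in}-\beta\|^2+\Delta$, and $(\hat\beta_{{\rm w},j}-\beta_j)^2\le(\beta_{{\rm in},j}-\beta_j)^2+\Delta$ for every $j$.*

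*(b) For every fractional cover, that is, every $\lambda\ge0$ with $\sum_{k:j\in\Theta_k}\lambda_k\ge1$ for all $j$,*
$$\|\hat\beta_{\rm w}-\beta\|^2\le\kappa^4\sum_{k=1}^K\lambda_k\big(\|\hat\theta^{(k)}-G^{(k)}\beta\|^2+\Delta\big).$$

Part (a) limits negative transfer. Part (b) competes with the best cover by informative sources without searching over covers.

**Theorem 4 (Large sources).** *Consider a grouped design under Condition 1, with $n_m\ge n_0$ and $|\Theta_m|/n_m\le\bar h_m^2+b/n_0$ for all $m$. Algorithm 2, with claims and priors computed from the $\bar h_m$, has risk at most $C\min\{1,\bar\psi_b(1/n_0)\}$ over $\mathcal P$. If also $L\ge D^2$, then*
$$\mathfrak R\asymp\min\{1,\bar\psi_b(1/n_0)\}.$$

Suppose that all $\bar h_m=0$ and that the feature sets cover $[p]$. Then $\bar\psi_1(1/n_0)=\rho^*/n_0$, where $\rho^*$ is the smallest total weight of a fractional cover. So $\rho^*$ replaces $p$ as the number of parameters that the target must learn. The same number governs the size of a relational join (Atserias et al., 2013), and our use of the dual packing follows the idea of their lower bound.

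Two candidates per group already force a price.

**Proposition 1.** *Consider a grouped design with any $L\ge2$ whose sample sizes satisfy Condition 1(b).*

*(a) For every $j$, $\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E(\hat\beta_j-\beta_j)^2\ge c/n_0$.*

*(b) $\mathfrak R\ge c\min\{1,\nu/n_0\}$, where $\nu$ is the largest number of features no two of which lie in a common $\Theta_m$.*

**Remark 2.** If the feature sets are intervals covering $[p]$, then $\nu=\rho^*$ by total unimodularity. For such patterns with $\bar h_m=0$, Theorem 4 is therefore sharp already at $L=2$.

Part (a) is the two-source obstruction also used by Chakraborty and Maity (2026). It shows that an entry-wise rate $1/N_j\ll1/n_0$, of the kind sought by Zheng et al. (2026), cannot hold uniformly over $\mathcal P$ unless the tuning identifies the informative sources. The entry-wise term in Corollary 1(a) is thus optimal up to its logarithm.

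## 4 Examples

Suppose the informative sources are unbiased and known. Averaging their reports with the target report then gives risk $O(\sum_j1/N_j)$, where $N_j=n_0+\sum_{m:j\in\Theta_m}n_m$. We compare this benchmark with $\bar\Psi_1$.

### 4.1 Balanced feature sets

Let every set have $r$ features and every feature lie in $d$ sets, so that $M=pd/r$. Let $n_m=n\ge n_0$ and $\bar h_m=h$. Then
$$\bar\Psi_1\asymp\frac p{dn}+\min\Big\{\frac p{n_0},\ \frac pr\Big(h^2+\frac1{n_0}\Big)\Big\}.\tag{3}$$

To see this, write $a=\min\{1,nt\}$ and $X=\sum_m\lambda_m$. The objective in (2) is at least $X(t+ah^2)+t(p-raX)_+$, with equality for constant $\lambda$. If $da\ge1$, the minimum over $X\in[0,M]$ is
$$\min\{pt,\ (p/r)(h^2+\max\{t,1/n\})\},$$
which is largest at $t=1/n_0$. If $da<1$, the value is at most $pt\le p/(dn)$. At $t=1/(2dn)$ it is at least $p/(4dn)$. This proves (3).

### 4.2 Adding a complete feature set

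Take $h=0$, and add one group with feature set $[p]$, sample size $n$ and bias bound zero. Its informative member is also unknown. Now
$$\bar\Psi_1\asymp\frac p{dn}+\frac p{rn}+\frac1{n_0}.\tag{4}$$

For $t\ge1/n$, the new group alone gives $\bar\psi_1(t)\le t$. For $t<1/n$, the previous calculation gives $\bar\psi_1(t)\le\max\{p/(rn),p/(dn)\}$. Conversely, the values at $t=1/(4dn)$, $1/(2n)$ and $1/n_0$ are at least $p/(8dn)$, $p/(4rn)$ and $1/n_0$.

For instance, take the cyclic windows of length $r$ among $p=r^2$ features. Let $n_0=r$, $n=r^2$ and $L=(r+1)^2$, with known covariances. The benchmark is of order $1/r$ with or without the new group. Without it, consistent estimation is impossible. With it, the risk is $O(r^{-1}\log^5r)$. The new group adds little precision, but it validates the other sources.

## 5 Discussion

We have shown that covering programs determine the cost of unknown informative sources under HFS, within the scope of Theorem 2. Several questions remain.

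The general bounds differ by logarithmic factors, and Algorithm 1 takes exponential time in $K$. When $L<D^2$, the upper bounds still hold, but $\bar\Psi_1$ need not be sharp for every pattern. The working matrix is treated as given, so errors in it count as source bias. Finally, Corollary 1 accepts sparse estimators as inputs, but we have not determined the minimax rate under sparsity.

## Appendix A. Proofs

In the upper bounds we run the algorithms on the starred quantities of Lemmas 1 and 2, and we omit the stars. This changes the output with probability at most $C/N$. The outputs and $\beta$ lie in the ball of radius $R$, so the risk changes by at most $C/N$. All the claimed rates absorb this term.

### A.1 Proofs of Lemmas 1 and 2

We use two standard facts (Vershynin, 2018, Lemma 2.7.7 and Theorem 4.6.1). A product of two sub-Gaussian variables is sub-exponential. Also, under Condition 1(a), the sample covariance of $n'\ge Cp_k$ copies of $x^{(k)}$ has smallest eigenvalue at least $1/(2\kappa)$, with probability at least $1-2e^{-cn'}$.

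*Proof of Lemma 1.* Under (i), $\langle u,v\rangle$ is an average of $n'$ independent variables with sub-exponential norm at most $C\|u\|$. We take $v^*=v$.

Under (ii), take $v^*=v$ when the eigenvalue bound holds, and $v^*=\mu^{(k)}$ otherwise. The bound fails with probability at most $N^{-3}$, because $n'\ge C_0\Lambda p_k/24$. When it holds, the moment generating function given the design is at most $\exp(2\kappa^4\|u\|^2/n')$ for every $u$.

The mean and covariance follow by expanding at $u=0$. ∎

*Proof of Lemma 2.* Under (i), use the natural filtration and $Z_i^*=Z_i$.

Under (ii), let $\mathcal F_i$ be generated by the sources, the reserved half, the pairs $(x_l,y_l)_{l\le i}$, and the unordered collection $\{x_l:l>i\}$. Given $\mathcal F_{i-1}$, the vector $x_i$ is uniform on $\{x_l:l\ge i\}$. Its error is conditionally centered, with variance at most $2\kappa$. Put $e=\beta-\beta^\circ$. If $\hat\Sigma_i$ is invertible, then
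$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=\beta^\circ+\hat\Sigma_i^{-1}\hat\Sigma_ie=\beta,\qquad \operatorname{Cov}(Z_i\mid\mathcal F_{i-1})\preceq\Big(2\kappa+\max_{l\ge i}(x_l^\top e)^2\Big)\hat\Sigma_i^{-1}.$$
Set $Z_i^*=Z_i$ on the $\mathcal F_{i-1}$-measurable event that $\hat\Sigma_i\succeq I/(4\kappa)$ and this maximum is at most one. Otherwise set $Z_i^*=\beta$.

For $i\le T$ we have $\hat\Sigma_i\succeq(n'')^{-1}\sum_{l>T}x_lx_l^\top$. Hence the first requirement holds for all $i\le T$ with probability at least $1-C/N$. The conditional sub-Gaussian bound above and a net argument give $\|e\|^2\le C(p+\Lambda)/n_0$ with the same probability. Since $e$ is independent of the $x_l$, with probability at least $1-C/N$,
$$\max_l(x_l^\top e)^2\le C\Lambda(p+\Lambda)/n_0\le1.\qquad∎$$

### A.2 Proof of Theorem 1

**Step 1: rounding.** For each $1\le\ell\le\bar\ell$ there is a nonrandom $H_\ell\subseteq[K]$ such that, with $J_\ell=J_\ell(H_\ell)$,
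$$t_\ell|H_\ell|+\sum_{k\in H_\ell}a_k(t_\ell)h_k^2+t_\ell(p-|J_\ell|)\le33\Lambda\Psi_1.\tag{5}$$

We use randomized rounding (Raghavan and Thompson, 1987). Let $\lambda$ attain $\psi_1(t_\ell)$, and write $a_k=a_k(t_\ell)$. Include each $k$ in $H$ independently with probability $\min\{1,32\Lambda\lambda_k\}$.

Consider a feature with $\sum_{k:j\in\Theta_k}\lambda_ka_k\ge1/2$. If the sources included with probability one contribute at least $1/4$ to this sum, then $j\in J_\ell(H)$. Otherwise, the remaining sources contribute to $W_{j\ell}(H)$ a sum of independent $[0,1]$-valued variables with mean at least $8\Lambda$. Chernoff's bound then gives $\mathbb P\{j\notin J_\ell(H)\}\le e^{-\Lambda}\le1/p$.

The number of other features is at most twice the last sum in (2). So the left side of (5) has expectation at most $32\Lambda\psi_1(t_\ell)+t_\ell$. As $t_\ell\le\psi_1(t_\ell)$, some realization satisfies (5). We also put $H_0=\{0\}$ and $J_0=[p]$.

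**Step 2: pooled reports.** Fix $\ell<\bar\ell$, and abbreviate $a_k=a_k(t_\ell)$ and $W_j=W_{j\ell}(H_\ell)$. Write $z^{\ell,i}(H_\ell)=\zeta_\ell+\xi_{\ell,i}$, where $\zeta_\ell$ is the mean. By Jensen's inequality, (1) and $W_j\ge1/4$,
$$\mathrm{bias}_\ell^2:=\|\zeta_\ell-\mu_{J_\ell}\|^2\le4\kappa^2\sum_{k\in H_\ell}a_kh_k^2\lesssim\Lambda\Psi_1.\tag{6}$$
Here $\mathrm{bias}_0=0$.

For $u\in\mathbb R^{J_\ell}$, the variable $\langle u,\xi_{\ell,i}\rangle$ is a sum of independent terms, one for each $k\in H_\ell$. The $k$-th term has coefficient vector $u^{(k)}=(a_ku_j/W_j)_{j\in\Theta_k\cap J_\ell}$, and its fold size satisfies
$$n_k'\ge\frac{n_k}{4\bar\ell}\ge\frac{a_k}{4\bar\ell t_\ell}.$$
If $\|u\|\le\sigma_\ell^{-2}$, then $\|u^{(k)}\|\le4a_k\|u\|\le n_k'/V$. Moreover,
$$\sum_k\frac{V\|u^{(k)}\|^2}{n_k'}\le4V\bar\ell t_\ell\sum_j\frac{u_j^2}{W_j}\le\sigma_\ell^2\|u\|^2.$$
Lemma 1 therefore gives $\mathbb E\exp\langle u,\xi_{\ell,i}\rangle\le\exp(\sigma_\ell^2\|u\|^2)$ for $\|u\|\le\sigma_\ell^{-2}$. Consequently, each coordinate of $\xi_{\ell,i}$ has variance at most $2\sigma_\ell^2$, and every unit vector $u$ satisfies
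$$\mathbb P\{\langle u,\xi_{\ell,1}\rangle>g_\ell(H')\}\le e^{-\tau(H')}.\tag{7}$$

**Step 3: one selection.** Consider the candidates used to compute $F_\ell(H_\ell)$, and put $f^*=f_{H_{\ell+1}}$. They depend only on the folds $(\ell,2)$ and the folds at later levels, so they are independent of $\xi_{\ell,1}$. By (7), the inequalities
$$\langle f_{H'}-f^*,\xi_{\ell,1}\rangle\le\|f_{H'}-f^*\|\,g_\ell(H')$$
hold for all $\ell$ and $H'$, except with probability
$$\bar\ell\,e^{-2\Lambda}(1+e^{-2\Lambda})^K\le C/N.$$
We work on this event.

Let $\hat H$ be the selected set. Put
$$\hat d=\|f_{\hat H}-\zeta_\ell\|,\quad d^*=\|f^*-\zeta_\ell\|,\quad \hat g=g_\ell(\hat H),\quad g^*_\ell=g_\ell(H_{\ell+1}),\quad \varepsilon=1/(2\bar\ell).$$
The selection rule gives
$$\hat d^2+4\bar\ell\hat g^2\le d^{*2}+4\bar\ell g_\ell^{*2}+2(\hat d+d^*)\hat g.$$
The last term is at most $\varepsilon(\hat d^2+d^{*2})+4\bar\ell\hat g^2$. Hence
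$$(1-\varepsilon)\hat d^2\le(1+\varepsilon)d^{*2}+4\bar\ell g_\ell^{*2}.\tag{8}$$

**Step 4: summing over levels.** Let $E_\ell=\|F_\ell(H_\ell)-\mu_{J_\ell}\|^2$, so that $E_{\bar\ell}=0$. Let $Y_\ell$ be the squared norm of $\xi_{\ell,2}$ on $J_\ell\setminus J_{\ell+1}$. By construction,
$$\|f^*-\mu_{J_\ell}\|^2\le E_{\ell+1}+2\,\mathrm{bias}_\ell^2+2Y_\ell.$$
Apply the inequality $(\alpha+\alpha')^2\le(1+\varepsilon)\alpha^2+(1+1/\varepsilon)\alpha'^2$ on both sides of (8), to pass between $\zeta_\ell$ and $\mu_{J_\ell}$. This yields
$$E_\ell\le\frac{(1+\varepsilon)^3}{1-\varepsilon}E_{\ell+1}+C\big(\bar\ell\,\mathrm{bias}_\ell^2+Y_\ell+\bar\ell g_\ell^{*2}\big).$$
The product of the leading factors over all levels is at most $e^{5/2}$.

Since $t_\ell\le2t_{\ell+1}$, inequality (5) gives
$$\mathbb EY_\ell\le2\sigma_\ell^2(p-|J_{\ell+1}|)\lesssim\Lambda^2\Psi_1,\qquad \sigma_\ell^2\tau(H_{\ell+1})\lesssim\Lambda^3\Psi_1.$$
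If $\sigma_\ell^2\tau(H_{\ell+1})>1$ for some $\ell$, the theorem follows from $\|\hat\beta_{\rm ch}-\beta\|\le2R$. Otherwise $g_\ell^{*2}\lesssim\Lambda^3\Psi_1$.

Together with (6), each level then contributes at most $C\Lambda^4\Psi_1$ in expectation. There are at most $6\Lambda$ levels, and $\|\hat\beta_{\rm ch}-\beta\|^2\le\kappa^2E_0$. The exceptional event contributes at most $C/N\le C\Psi_1$. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

For the upper bound in Theorem 2, restrict $\lambda$ in (2) to one informative source in each group. This shows that $\Psi_1\le\bar\Psi_1$ on $\mathcal P$, and Theorem 1 applies.

For the lower bound, fix $t\le1/n_0$ and write $\psi=\bar\psi_b(t)$, $a_m=a_m(t)$ and $c_m=bt+a_m\bar h_m^2$. It suffices to prove $\mathfrak R\ge c\min\{1,\psi\}$.

**Step 1: duality.** When $a_m=1$, the constraint $\lambda_m\le1$ in (2) is redundant, and we drop it. Write $\gamma(\Theta)=\sum_{j\in\Theta}\gamma_j$. Linear programming duality gives
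$$\psi=\max\Big\{\sum_j\gamma_j-\sum_{m:\,a_m<1}\big(a_m\gamma(\Theta_m)-c_m\big)_+\Big\},$$
where the maximum is over $\gamma\in[0,t]^p$ with $\gamma(\Theta_m)\le c_m$ whenever $a_m=1$.

Take a maximizer $\gamma$, and let $O=\{m:a_m\gamma(\Theta_m)>c_m\}$. Then $\sum_j\gamma_j\ge\psi$, and $a_m=n_mt<1$ for $m\in O$. Decreasing a positive $\gamma_j$ preserves feasibility and cannot improve the objective. Therefore
$$\sum_{m\in O:\,j\in\Theta_m}n_mt\le1\qquad\text{whenever }\gamma_j>0.\tag{9}$$
For $m\notin O$, put $q_m=\max\{b/a_m,\bar h_m^2/t\}\ge b$. Then $\gamma(\Theta_m)/t\le2q_m$.

**Step 2: rounding.** We find $U\subseteq\{j:\gamma_j>0\}$ such that
$$\min\{1,\psi\}/88\le t|U|\le1,\qquad|U\cap\Theta_m|\le q_m\quad(m\notin O).\tag{10}$$

Select each $j$ independently with probability $\gamma_j/(44t)$. Then delete every selected point of any $\Theta_m$, $m\notin O$, that contains more than $q_m$ selected points.

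Fix a selected $j\in\Theta_m$, and put $k=\lfloor q_m\rfloor\ge b$. The number of other selected points in $\Theta_m$ has mean at most $q_m/22\le k/11$. It reaches $k$ with probability at most
$$(k/11)^k/k!\le(e/11)^k\le4^{-b}.$$
Since $D\le\sqrt L\le2^b$, the point $j$ survives with probability at least $1/2$. So some realization has $t|U|\ge\psi/88$. If $t|U|>1$, keep only $\lfloor1/t\rfloor$ of its points. This proves (10).

**Step 3: hypotheses.** Let $\Theta$ be a feature set, and let $w\in\mathbb R^\Theta$ satisfy $\|w\|\le1/(2\kappa)$. Denote by $P_w$ the centered Gaussian law with
$$\operatorname{Cov}(x)=B_{\Theta,\Theta},\qquad\operatorname{Cov}(x,y)=w,\qquad\operatorname{Var}(y)=1.$$
Its joint covariance has eigenvalues in $[1/(2\kappa),2\kappa]$. It therefore satisfies the distributional requirements of Condition 1, and its coefficient is $B_{\Theta,\Theta}^{-1}w$. The Gaussian formulas give
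$$\mathrm{KL}(P_w\|P_{w'})\le C\|w-w'\|^2,\qquad1+\chi^2(P_w\|P_0)=\frac1{1-w^\top B_{\Theta,\Theta}^{-1}w}\le e^{2\kappa\|w\|^2}.\tag{11}$$

Fix $\varepsilon\le1/(8\kappa^2)$. For $\omega\in\{-1,1\}^U$, let $\mu^\omega$ equal $\sqrt{\varepsilon t}\,\omega$ on $U$ and zero elsewhere. The target has law $P_{\mu^\omega}$, so $\beta=B^{-1}\mu^\omega$. Write $w_m=\mu^\omega_{\Theta_m}$. A source in group $m$ with law $P_{w_m}$ has zero bias. The groups are generated independently, according to four cases.

1. If $m\in O$, the first source has law $P_{w_m}$ and the others have law $P_0$.
2. If $m\notin O$ and $q_m=\bar h_m^2/t$, all sources have law $P_0$. Their bias is at most $\kappa\sqrt{\varepsilon tq_m}\le\bar h_m$.
3. Otherwise, if $a_m=1$, then $|U\cap\Theta_m|\le b$, so $w_m$ has at most $L$ possible values. The sources run through these values in a fixed order, with repetition if needed. One of them has law $P_{w_m}$.
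4. In the remaining case, a uniformly chosen source has law $P_{w_m}$ and the others have law $P_0$.

The resulting data law $\mathbb P_\omega$ is a mixture of members of $\mathcal P$ that share one target parameter.

**Step 4: testing.** Let $\omega$ and $\omega'$ differ only at $j$. The squared Hellinger distance $d_H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over independent components. It is bounded by both $\mathrm{KL}$ and $\chi^2$ (Tsybakov, 2009, Section 2.4).

By (11), the target contributes at most $Cn_0\varepsilon t\le C\varepsilon$. By (9), the groups in case 1 together contribute at most $C\varepsilon$. The groups in cases 2 and 3 do not depend on $\omega$.

In case 4, we have $n_m\|w_m\|^2\le n_m\varepsilon tq_m=\varepsilon b$. Relative to the law under which all $L$ sources follow $P_0$, the group's likelihood ratio is an average of $L$ independent variables with mean one. Its $\chi^2$ divergence is therefore at most $(e^{2\kappa\varepsilon b}-1)/L$. At most $D\le\sqrt L$ groups contain $j$. By the triangle inequality for $d_H$, they contribute at most
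$$4\cdot2^{-b/2}(e^{2\kappa\varepsilon b}-1)\le8\kappa\varepsilon\,b\,e^{b/4}2^{-b/2}\le C\varepsilon.$$

Choose $\varepsilon=\varepsilon(\kappa)$ so small that $d_H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le1/4$. The total variation distance is then at most $1/2$. Assouad's argument, applied to each coordinate in $U$, gives for every estimator
$$\max_\omega\mathbb E_\omega\|B\hat\beta-\mu^\omega\|^2\ge\varepsilon t|U|/4.$$
By (10) and $\|B\|\le\kappa$, this proves Theorem 2. ∎

*Proof of Proposition 1.* For (a), take $\beta=\pm c\,e_j/\sqrt{n_0}$. In each group, let the first source be unbiased for the positive sign and the second for the negative sign. The rest have law $P_0$. The source data have the same law under both hypotheses. For small $c$, (11) and Le Cam's two-point bound finish the proof.

For (b), take $t=1/n_0$. Let $U$ consist of $\min\{\nu,n_0\}$ features, no two in a common set. Use the construction of case 3 in every group, which requires only two sources. Only the target then contributes in Step 4. ∎

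### A.4 Proofs of Theorem 3, Corollary 1 and Theorem 4

*Proof of Theorem 3.* Projecting $v_s$ can only reduce $\|v_s-Q_s\beta\|$, so assume $\|v_s\|\le R$. Put
$$\Delta_s=\|Q_s(\hat\beta_{\rm w}-\beta)\|^2-\|v_s-Q_s\beta\|^2.$$
We prove that
$$\mathbb E\sum_s\pi_s\exp(\eta T\Delta_s/4)\le1.\tag{12}$$
The theorem then follows from Markov's inequality and $T\ge n_0/8$.

Let $\mathbb E_i$ denote expectation given $\mathcal F_{i-1}$. By Lemma 2,
$$\bar r_{s,i}:=\mathbb E_ir_{s,i}=\eta\langle u_{s,i},Q_s(\beta_{(i)}-\beta)\rangle,\qquad\mathbb E_ir_{s,i}^2\le\eta\|u_{s,i}\|^2/3.$$
Also $|\bar r_{s,i}|\le4R^2\eta\le1/3$. Suppressing indices,
$$\mathbb E_i(1+r+r^2/2)\le1+\bar r+\eta\|u\|^2/6\le(1+\bar r)\exp(\eta\|u\|^2/3).$$
Hence $\mathbb E_iw_{s,i+1}\le w_{s,i}(1+\bar r_{s,i})$.

The vector $\beta$ is feasible in Step 1 of Algorithm 2. The first-order condition for $\beta_{(i)}$ therefore gives $\sum_sw_{s,i}\bar r_{s,i}\le0$. It follows that $\mathbb E\sum_sw_{s,T+1}\le1$.

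Next define
$$A_s=\prod_{i=1}^T(1-r_{s,i}+r_{s,i}^2/2)\exp\big(\bar r_{s,i}-\eta\|u_{s,i}\|^2/6\big).$$
Each factor is positive and has conditional mean at most one, so $\mathbb EA_s\le1$. We use the identities
$$(1+r+r^2/2)(1-r+r^2/2)=1+r^4/4,$$
$$2\bar r_{s,i}/\eta=\|u_{s,i}\|^2+\|Q_s(\beta_{(i)}-\beta)\|^2-\|v_s-Q_s\beta\|^2.$$
Together with convexity of the squared norm, they give
$$\frac{w_{s,T+1}}{\pi_s}A_s\ge\exp\Big(\sum_{i=1}^T\big(\bar r_{s,i}-\eta\|u_{s,i}\|^2/2\big)\Big)\ge\exp(\eta T\Delta_s/2).$$
Thus $\pi_s\exp(\eta T\Delta_s/4)\le(w_{s,T+1}+\pi_sA_s)/2$. Summing over $s$ and taking expectations proves (12). ∎

*Proof of Corollary 1.* Part (a) is Theorem 3 for the last $p+1$ claims. For the claim of source $k$, we have $\|v_k-Q_k\beta\|\le\|\hat\theta^{(k)}-G^{(k)}\beta\|$. For a fractional cover $\lambda$ and any vector $e$,
$$\|e\|^2\le\kappa^2\|Be\|^2\le\kappa^4\sum_k\lambda_k\|Q_ke\|^2.$$
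Taking $e=\hat\beta_{\rm w}-\beta$ gives (b). ∎

*Proof of Theorem 4.* Let $\lambda$ attain $\bar\psi_b(1/n_0)$. At this level all $a_m=1$. Put
$$z_j=\Big(1-\sum_{m:j\in\Theta_m}\lambda_m\Big)_+,\qquad X=1+\sum_m\lambda_m.$$

Each source $k$ in a group $m$ with $\lambda_m>0$ makes the claim $(\kappa^{-1}B_{\Theta_m,\bullet},\kappa^{-1}v^{(k)})$, where $v^{(k)}$ is its full-sample report. This claim has prior probability $\lambda_m/(LX)$. With prior probability $1/X$, add the claim
$$\big(\kappa^{-1}\operatorname{diag}(\sqrt z)B,\ \kappa^{-1}\operatorname{diag}(\sqrt z)v^{(0)}\big),$$
where $v^{(0)}$ is the report of the reserved half.

Let $\pi'$ put mass $\lambda_m/X$ on one informative source in each group, and mass $1/X$ on the last claim. Then $X\,\mathrm{KL}(\pi'\|\pi)=\sum_m\lambda_m\log L$. The Donsker–Varadhan inequality states that
$$\sum_s\pi'_s\alpha_s\le\mathrm{KL}(\pi'\|\pi)+\log\sum_s\pi_se^{\alpha_s}\qquad\text{for all real }\alpha_s.$$
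Combining it with (12) and Jensen's inequality gives
$$X\,\mathbb E\sum_s\pi'_s\Delta_s\le\frac{Cb}{n_0}\sum_m\lambda_m.$$

Since $z_j+\sum_{m:j\in\Theta_m}\lambda_m\ge1$ for every $j$, all vectors $e$ satisfy $\|e\|^2\le\kappa^4X\sum_s\pi'_s\|Q_se\|^2$. Lemma 1 and (1) now yield
$$\mathbb E\|\hat\beta_{\rm w}-\beta\|^2\lesssim\sum_m\lambda_m\Big(\bar h_m^2+\frac{|\Theta_m|}{n_m}+\frac b{n_0}\Big)+\frac1{n_0}\sum_jz_j\lesssim\bar\psi_b(1/n_0).$$
The risk is also at most $4R^2$. The lower bound follows from Theorem 2, because $\bar\Psi_b\ge\bar\psi_b(1/n_0)$. ∎
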